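\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Strong representation with independent factors]{Strong representation with independent factors: a sharp lower bound for compressed GUE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong representation theorem of Bai and Hu turns weak convergence of statistics on varying spaces into almost sure convergence. For random matrices built from two independent factors, we ask whether the two sequences of factors can be kept independent of each other, and we find the exact cost of doing so in one model. Let $T_n$ be a uniformly distributed projection of rank $n$ in $\C^{2n}$, let $W_n$ be an independent GUE matrix, and let $\xi_n$ be the largest eigenvalue of $T_nW_nT_n$ on the Tracy--Widom scale. Some coupling makes $\xi_n$ converge almost surely. We prove that every coupling in which the sequence $(T_n)$ is independent of the sequence $(W_n)$ satisfies $\limsup \xi_n/(\log n)^{2/3}\ge(1/4)^{2/3}$ almost surely, and that this constant is attained. The main tool is a correlation inequality for invariant statistics of degree at most $c\sqrt n$ on Grassmannians of comparable dimensions.
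\end{abstract}

\maketitle

\section{Introduction and main results}

Skorokhod \cite{Sk} proved in 1956 that a weakly convergent sequence of laws on a Polish space can be realized by random elements that converge almost surely (a.s.). Dudley \cite{Du} showed that separability is enough. Bai and Hu \cite{BH}, building on reports of Bai, Liang and Vervaat, gave a version for varying spaces. Suppose that $\mu_n$ is a law on a separable metric space $S_n$, that $\varphi_n:S_n\to S_0$ is measurable, and that $\mu_n\varphi_n^{-1}$ converges weakly to $\mu_0$. Then one can couple random elements $X_n\sim\mu_n$ so that $\varphi_n(X_n)\to X_0$ a.s. Later work has asked what further structure a representation can respect, such as the value of a given function \cite{PR} or a filtration \cite{BPS}.

Among the applications in \cite{BH} are the matrices $T_n^{1/2}W_nT_n^{1/2}$, where $W_n$ is a sample covariance or Wigner matrix \cite[Examples 4.10 and 4.11]{BH}. If $T_n$ and $W_n$ are independent, the representation preserves this for each fixed $n$, but it may make $T_n$ depend on $W_m$ for $m\ne n$. By a \emph{coupling} we mean any realization of all the pairs $(T_n,W_n)$, each with its given joint law, on one probability space. We call it a \emph{product coupling} if the sequence $(T_n)_{n\ge1}$ is independent of the sequence $(W_n)_{n\ge1}$. The dependence within each sequence is unrestricted.

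If the statistic is a fixed continuous function of a weakly convergent statistic of $T_n$ and another of $W_n$, two applications of the theorem give a.s.\ convergence under a product coupling. One would like to know whether the theorem can always be improved in this way, and how much is lost when it cannot. We answer both questions using the largest eigenvalue.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_r$ is the $L^r$ norm. A GUE matrix is a Hermitian matrix with density proportional to $e^{-\tr H^2/2}$. Let $\G_n$ be the Grassmannian of orthogonal projections of rank $n$ in $\C^{2n}$, with its uniform probability measure. Let $T_n=T_n^{1/2}$ be uniform on $\G_n$, and let $W_n$ be an independent GUE matrix of order $2n$. Write $H_n$ for the restriction of $T_nW_nT_n$ to the range of $T_n$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ have the law of those of a GUE matrix of order $n$, so
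\[
\xi_n=n^{1/6}\big(\lambda_1(H_n)-2\sqrt n\big)
\]
converges in distribution \cite{TW}. By \cite{BH}, it converges a.s.\ under some coupling. Product couplings behave very differently.

\begin{theorem}\label{main}
In the model above, put $L=\limsup_{n\to\infty}\xi_n/(\log n)^{2/3}$.
\begin{itemize}
\item[(i)] Under every product coupling, $(1/4)^{2/3}\le L\le(3/4)^{2/3}$ a.s.
\item[(ii)] For every $a\in[(1/4)^{2/3},(3/4)^{2/3}]$ there is a product coupling under which $L=a$ a.s.
\end{itemize}
\end{theorem}

\begin{remark}
The main assertion is the lower bound in (i). The constant $(1/4)^{2/3}$ is that of the law of fractional logarithm, proved by Paquette and Zeitouni \cite{PZ} for the corners of one infinite GUE matrix and extended to Wigner matrices by Bao, Cipolloni, Erd\H{o}s, Henheik and Kolupaiev \cite{BC}. Those lower bounds concern a single coupling, and their proofs use its nested structure. In Theorem \ref{main} no joint law across dimensions is prescribed. Independence of the two factors alone forces fluctuations of the same size.
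\end{remark}

We therefore need a decorrelation estimate that holds for all product couplings. An \emph{invariant statistic of size $n$} is a real, square integrable random variable $f(T,Y)$ with the following properties: $T$ is uniform on $\G_n$; $Y$ is an independent Hermitian matrix of order $2n$ whose law is invariant under unitary conjugation; and $f(UPU^*,UyU^*)=f(P,y)$ for every unitary $U$. Let $\cP_k$ be the space of functions on $\G_n$ that are polynomials of degree at most $k$ in the entries, with $\cP_{-1}=0$. We write $f_k$ for the orthogonal projection of $f$, in its first variable, onto $\cP_k\ominus\cP_{k-1}$.

\begin{theorem}\label{dec}
There are absolute constants $c,C>0$ with the following property. Let $n\le m\le2n$. Let $f(T,Y)$ and $g(T',Y')$ be invariant statistics of sizes $n$ and $m$ on one probability space, with $(T,T')$ independent of $(Y,Y')$. Then, for $1\le k,l\le c\sqrt n$,
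\[
|\E f_kg_l|\le Ce^{-c|k-l|}\Big(\frac nm\Big)^{c(k+l)}\|f_k\|_2\|g_l\|_2 .
\]
\end{theorem}

Maximizing such a correlation is a problem of Gromov--Wasserstein type. The closest result we know is that of Arya et al.\ \cite{Ar}, who solve it exactly for the kernel of degree one on spheres. We need degrees near $n^{1/3}$, where many irreducible representations of very different dimensions occur. The idea is to compare $L^r$ norms of spherical functions with $r$ of order $n^2/k$. Up to constants, these norms depend on the representation only through its degree, and they detect both $k$ and $n$.

Section 2 contains the proofs of the two theorems. Four lemmas used there are proved in Section 3. In Section 4 we obtain qualitative conclusions for other spectral statistics, including those of complex Gaussian sample covariance matrices.

\section{Proofs of Theorems \ref{main} and \ref{dec}}

We use the following tail estimate, from \cite[Lemma 7.3]{PZ} or \cite[Proposition 2.1]{BC}. If $t_n/(\log n)^{2/3}\to a\in(0,\infty)$, then
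\begin{equation}\label{tail}
\P(\xi_n\ge t_n)=n^{-\beta(a)+o(1)},\qquad \beta(a)=\tfrac43a^{3/2}.
\end{equation}

We also use standard facts about the compact symmetric space $\G_n$; see \cite[Chapter V]{He}. Under $U(2n)$, the space $L^2(\G_n)$ is an orthogonal sum of pairwise inequivalent irreducible spaces $V_\kappa$, of finite dimensions $d_\kappa$. Polynomials are dense, so each $V_\kappa$ lies in exactly one $\cP_k\ominus\cP_{k-1}$, and we put $|\kappa|=k$. For an orthonormal basis $(e_{\kappa i})_i$ of $V_\kappa$, the spherical function is
\[
\omega_\kappa(P,Q)=d_\kappa^{-1}\sum_ie_{\kappa i}(P)\overline{e_{\kappa i}(Q)} .
\]
This kernel is invariant and positive semidefinite, and $|\omega_\kappa|\le\omega_\kappa(P,P)=1$. It is real, because any two points of $\G_n$ are exchanged by a unitary conjugation. We may therefore take the $e_{\kappa i}$ real. Norms of kernels refer to the uniform measure on $\G_n\times\G_n$.

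Let $f$ be an invariant statistic. The operator with kernel $\E f(P,Y)f(Q,Y)$ commutes with $U(2n)$. By Schur's lemma it acts on $V_\kappa$ as a scalar, which we write as $s_\kappa^2/d_\kappa$ with $s_\kappa\ge0$. Omitting the terms with $s_\kappa=0$, we obtain
\begin{equation}\label{svd}
f(T,Y)=\sum_\kappa\frac{s_\kappa}{\sqrt{d_\kappa}}\sum_ie_{\kappa i}(T)u_{\kappa i}(Y),
\qquad \|f_k\|_2^2=\sum_{|\kappa|=k}s_\kappa^2,
\end{equation}
where the whole family $(u_{\kappa i}(Y))_{\kappa,i}$ is orthonormal.

\begin{proof}[Proof of Theorem \ref{main}(i)]
The upper bound follows from \eqref{tail} and the Borel--Cantelli lemma. For the lower bound, fix $0<a<(1/4)^{2/3}$. Then $\beta=\beta(a)<1/3$, and we choose $\ep>0$ with $\beta+3\ep<1/3$. All estimates below are for large $n$.

Put $t=a(\log n)^{2/3}$. Choose smooth functions $\chi_n$ with values in $[0,1]$, supported in $[t,2t+1]$ and equal to $1$ on $[t+1,2t]$, each of whose derivatives is bounded uniformly in $n$. Define
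\begin{equation}\label{F}
F_n=\sum_{i=1}^n\chi_n\big(n^{1/6}(\lambda_i(H_n)-2\sqrt n)\big),\qquad \nu_n=\E F_n .
\end{equation}
If $F_n>0$, then $\xi_n\ge t$. By \eqref{tail}, $\nu_n\ge\P(t+1\le\xi_n\le2t)\ge n^{-\beta-\ep}$.

We first replace $F_n$ by a polynomial. Regard $F_n$ as a function of a GUE matrix of order $n$, and let $v_d$ be the squared norm of its component in the Wiener chaos of order $d$. Let $f^{(n)}$ be the sum of the components of orders $1\le d\le n^{2/5}$, divided by $\nu_n$ and evaluated at $H_n$. By Lemma \ref{chaos},
\begin{equation}\label{trunc}
\|f^{(n)}\|_2^2\le\nu_n^{-1}\le n^{\beta+\ep},\qquad \|F_n/\nu_n-1-f^{(n)}\|_2\to0 .
\end{equation}
The variable $f^{(n)}$ is a symmetric polynomial of degree at most $n^{2/5}$ in the eigenvalues, and $\tr H_n^j=\tr(T_nW_n)^j$ for $j\ge1$. Hence it is an invariant statistic $f^{(n)}(T_n,W_n)$, of degree at most $n^{2/5}$ in $T_n$.

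Next we show that its components of low degree in $T_n$ are small. Put $K=n^{1/3-\ep}$ and $\rho=1-1/K$. Let $P$ and $Q$ project onto
\[
\{(v,0):v\in\C^n\}\quad\text{and}\quad\{(\sqrt\rho\,v,\sqrt{1-\rho}\,v):v\in\C^n\}.
\]
In the coordinate $v$, the compressions of $W_n$ to these spaces are $H$ and $\rho H+\sqrt{1-\rho^2}\,\widetilde H$, where $H$ and $\widetilde H$ are independent GUE matrices. Put $\ell_0=\lfloor n^{1/3}/t\rfloor$. Mehler's formula and Lemma \ref{chaos} give
\begin{align*}
\E f^{(n)}(P,W_n)f^{(n)}(Q,W_n)&\le\nu_n^{-2}\sum_{d\ge1}\rho^dv_d\\
&\le CK^2\ell_0^{-2}+\nu_n^{-1}e^{-\ell_0/K}\le n^{-\ep}.
\end{align*}
By \eqref{svd}, which is here a finite sum, the left side equals $\sum_\kappa s_\kappa^2\omega_\kappa(P,Q)$. In the notation of Lemma \ref{sph} we have $\tau(P,Q)=1-2/K$, so every $\kappa$ in this sum satisfies $\omega_\kappa(P,Q)\ge\frac12(1-2/K)^{|\kappa|}$. Therefore $\sum_{0\le k\le K}\|f_k^{(n)}\|_2^2\le Cn^{-\ep}$. Together with \eqref{trunc}, this shows that
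\[
Z_n=\sum_{n^{1/3-\ep}<k\le n^{2/5}}f^{(n)}_k
\]
satisfies
\begin{equation}\label{Z}
\|Z_n\|_2^2\le n^{\beta+\ep},\qquad\|F_n/\nu_n-1-Z_n\|_2\to0 .
\end{equation}

Now take any product coupling, and let $N\le n\le m<2N$. If $m-n\ge N^{2/3+2\ep}$, every degree $k$ occurring in $Z_n$ satisfies $k\log(m/n)\ge N^\ep/2$. Theorem \ref{dec}, summed over $k$ and $l$, then gives $|\E Z_nZ_m|\le CN^2e^{-cN^\ep}$. For the remaining pairs we use \eqref{Z} and the Cauchy--Schwarz inequality. Thus
\[
\E\Big(\frac1N\sum_{n=N}^{2N-1}Z_n\Big)^2\le CN^{\beta+3\ep-1/3}+CN^2e^{-cN^\ep}\to0 .
\]
By \eqref{Z}, the averages $N^{-1}\sum_{n=N}^{2N-1}F_n/\nu_n$ tend to $1$ in $L^2$. Hence
\[
\P\big(\xi_n\ge a(\log n)^{2/3}\text{ for some }n\in[N,2N)\big)\to1 .
\]
It follows that $L\ge a$ a.s. We conclude by letting $a$ increase to $(1/4)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Fix $\gamma\in[0,2/3]$. We construct a product coupling with $L=(3(1-\gamma)/4)^{2/3}$ a.s. Put $n_1=1$ and $n_{i+1}=n_i+\lceil n_i^\gamma\rceil$. For each block $[n_i,n_{i+1})$ take an infinite GUE array and an infinite array of independent standard complex Gaussian variables, all the arrays being independent. For $n$ in the block, let $W_n$ be the $2n\times2n$ corner of the first array. Let $T_n$ project onto the column space $R_n$ of the $2n\times n$ corner of the second. This is a product coupling.

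The variables $\xi_{n_i}$ are independent, and the number of $n_i$ in $[N,2N)$ is of order $N^{1-\gamma}$. By \eqref{tail} and the second Borel--Cantelli lemma, $L\ge a$ a.s.\ whenever $\beta(a)<1-\gamma$.

It remains to show that $L\le a$ a.s.\ when $\beta(a)>1-\gamma$. For $\gamma=0$ this is part (i). Otherwise choose $0<\gamma'<\gamma$ with $\beta(a)>1-\gamma'$. Divide the integers in $[N,2N)$ into $O(N^{1-\gamma'})$ intervals $[p,q]$, each contained in one block and with $q-p\le N^{\gamma'}$. Padding vectors with zeros, we have for $p\le n\le q$
\[
R_n\subset R:=R_q+\operatorname{span}\{\mathbf e_{2p+1},\dots,\mathbf e_{2q}\}\subset\C^{2q},
\]
where the $\mathbf e_j$ are coordinate vectors. For large $N$, the space $R$ a.s.\ has dimension $M=q+2(q-p)$, and $M-n\le3N^{\gamma'}$.

Condition on the second array. In an orthonormal basis of $R$ that begins with a basis of $R_n$, the compression of $W_q$ to $R$ is a GUE matrix of order $M$ whose $n\times n$ corner represents $H_n$. The eigenvalues of this larger matrix do not depend on $n$. Since $\gamma'<2/3$, Lemma \ref{minor} and \eqref{tail} give, uniformly over the intervals,
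\begin{align*}
\P\Big(\max_{p\le n\le q}\xi_n>a(\log N)^{2/3}\Big)
&\le\P\big(\xi_M>a(\log N)^{2/3}-1\big)+N^{-2}\\
&\le N^{-\beta(a)+o(1)}+N^{-2}.
\end{align*}
The sum of these bounds over the intervals is summable along $N=2^j$. Hence $L\le a$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
Objects attached to $\G_m$ and $g$ carry primes. Put
\[
M_{\kappa\mu}=\sum_{i,j}\big(\E\,e_{\kappa i}(T)e'_{\mu j}(T')\big)^2,\qquad
\widetilde M_{\kappa\mu}=\sum_{i,j}\big(\E\,u_{\kappa i}(Y)u'_{\mu j}(Y')\big)^2 .
\]
By Bessel's inequality, in each of these arrays row $\kappa$ has sum at most $d_\kappa$ and column $\mu$ has sum at most $d'_\mu$. In particular, the numbers
\[
p=\max_{|\kappa|=k}\frac1{d_\kappa}\sum_{|\mu|=l}M_{\kappa\mu},\qquad
p'=\max_{|\mu|=l}\frac1{d'_\mu}\sum_{|\kappa|=k}M_{\kappa\mu}
\]
are at most $1$. In the next display, sums run over $|\kappa|=k$ and $|\mu|=l$. The Cauchy--Schwarz inequality gives
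\begin{align*}
\Sigma(M):=\sum\frac{s_\kappa s'_\mu M_{\kappa\mu}}{\sqrt{d_\kappa d'_\mu}}
&\le\Big(\sum\frac{s_\kappa^2M_{\kappa\mu}}{d_\kappa}\Big)^{1/2}\Big(\sum\frac{s_\mu'^2M_{\kappa\mu}}{d'_\mu}\Big)^{1/2}\\
&\le\sqrt{pp'}\,\|f_k\|_2\|g_l\|_2 .
\end{align*}
Likewise $\Sigma(\widetilde M)\le\|f_k\|_2\|g_l\|_2$. We expand $\E f_kg_l$ by \eqref{svd}, factor each term using the independence of $(T,T')$ and $(Y,Y')$, and apply Cauchy--Schwarz again. This yields
\begin{equation}\label{pp}
|\E f_kg_l|\le\Sigma(M)^{1/2}\Sigma(\widetilde M)^{1/2}\le(pp')^{1/4}\|f_k\|_2\|g_l\|_2 .
\end{equation}

To estimate $p$, take $\kappa$ attaining the maximum, and let $(T_1,T_1')$ and $(T_2,T_2')$ be independent copies of $(T,T')$. With $h_i(T')=\E[e_{\kappa i}(T)\mid T']$, we have
\[
\E[\omega_\kappa(T_1,T_2)\mid T_1',T_2']=d_\kappa^{-1}\sum_ih_i(T_1')h_i(T_2').
\]
Average this kernel over the simultaneous action of $U(2m)$ on its two arguments. By Schur's lemma the result is
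\[
\Phi=d_\kappa^{-1}\sum_\mu M_{\kappa\mu}\,\omega'_\mu ,
\]
a uniformly convergent sum over all $\mu$. Both operations contract $L^r$, so $\|\Phi\|_r\le\|\omega_\kappa\|_r$ for $r\ge1$.

Write $\Phi=p\omega'+\Psi$, where $\omega'$ is a convex combination of the $\omega'_\mu$ with $|\mu|=l$ and $\Psi$ collects the other degrees. Both kernels are real and positive semidefinite. A pointwise product of such kernels is again positive semidefinite, so its integral is nonnegative. Expanding $\Phi^r$, as in the majorant argument of Hardy and Littlewood \cite{HL}, we conclude that
\begin{equation}\label{maj}
p\,\|\omega'\|_r\le\|\Phi\|_r\le\|\omega_\kappa\|_r\qquad\text{for every even }r\ge2 .
\end{equation}

Let $x\in\{1/4,1/2\}$ and $y=xn/m\in[1/8,1/2]$. Let $r$ be the least even integer with $rk\ge4n^2x^2$. Then $r\ge n^{3/2}/4\ge m^{3/2}/16$. In \eqref{maj}, apply Lemma \ref{norm}(a) with $(m,l,y)$ and Lemma \ref{norm}(b) with $(n,k,x)$. The exponential factors cancel because $my=nx$, and we get $p\le Cx^k/y^l$. The same argument with the two Grassmannians interchanged gives $p'\le Cy^l/x^k$. Since $p,p'\le1$,
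\[
pp'\le C\exp\big(-|\log(x^k/y^l)|\big).
\]
Put $\delta=\log(m/n)$. For $x=1/2$ and $x=1/4$, the values of $\log(x^k/y^l)$ are
\[
A_1=l\delta-(k-l)\log2,\qquad A_2=l\delta-2(k-l)\log2 .
\]
We have $(k-l)\log2=A_1-A_2$, $l\delta=2A_1-A_2$ and $k\delta\le l\delta+|k-l|$. Hence $\max(|A_1|,|A_2|)\ge c(|k-l|+(k+l)\delta)$, and \eqref{pp} finishes the proof.
\end{proof}

\section{Some lemmas}

The first two lemmas concern the Grassmannian, and the last two concern the GUE. For $P,Q\in\G_n$ put
\[
\tau(P,Q)=\frac1{2n}\tr\big((2P-I)(2Q-I)\big),\qquad\theta=\max(|\tau|,1/20).
\]
Limits of spherical functions as the rank grows are studied in \cite{OO}. We need an estimate that remains accurate where the function is exponentially small. Its proof uses the near orthogonality of permutation operators, for which see \cite{Ha}.

\begin{lemma}\label{sph}
There is an absolute constant $c_0\in(0,1/10]$ such that, whenever $k=|\kappa|\le c_0\sqrt n$,
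\[
|\omega_\kappa-\tau^k|\le\tfrac12\theta^k\qquad\text{on }\G_n\times\G_n .
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Let $\mathcal E$ be the space of operators on $(\C^{2n})^{\otimes k}$, with $\langle v,w\rangle=(2n)^{-k}\tr v^*w$. A unitary $U$ acts on $\mathcal E$ through conjugation by $U^{\otimes k}$. Let $\alpha=(\sigma,A)$, where $\sigma$ permutes the $k$ tensor factors and $A\subset\{1,\dots,k\}$. Put $|\alpha|=|A|$ and
\[
w_\alpha(P)=\sigma\,(z_1\otimes\dots\otimes z_k),\qquad
z_i=\begin{cases}2P-I,&i\in A,\\ I,&i\notin A.\end{cases}
\]
The maps $w_\alpha$ are equivariant. The stabilizer of $P$ is $U(n)\times U(n)$. By Schur--Weyl duality for its two factors, its fixed vectors in $\mathcal E$ are spanned by permutations multiplied by tensor products of $P$ and $I-P$. They are therefore spanned by the $w_\alpha(P)$.

Fix $P,Q$, and let $\tau,\theta$ denote the values at $(P,Q)$. Consider the matrix
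\[
\Gamma_{\alpha\alpha'}(P,Q)=\langle w_\alpha(P),w_{\alpha'}(Q)\rangle .
\]
For $\alpha'=(\sigma',A')$ put $\pi=\sigma^{-1}\sigma'$, and let $|\pi|$ be $k$ minus the number of cycles of $\pi$. The entry $\Gamma_{\alpha\alpha'}$ is $(2n)^{-|\pi|}$ times a product of normalized traces of unitary matrices, one for each cycle. A fixed point $i$ of $\pi$ contributes $\tau$ if $i\in A\cap A'$, contributes $0$ if $i\in A\triangle A'$, and contributes $1$ otherwise. Thus
\[
\Gamma(P,Q)=\diag(\tau^{|\alpha|})+R,\qquad\Gamma(P,P)=I+R_0,
\]
where an entry of $R$ or $R_0$ vanishes unless $\pi\ne\mathrm{id}$ and $\pi$ moves every point of $A\triangle A'$.

A permutation $\pi$ moves at most $2|\pi|$ points. So, given $\alpha$ and $\pi$, at most $4^{|\pi|}$ sets $A'$ contribute. For these we have $\big||\alpha|-|\alpha'|\big|\le2|\pi|$ and
\[
|R_{\alpha\alpha'}|\le(2n)^{-|\pi|}\theta^{(|\alpha|+|\alpha'|)/2-2|\pi|},\qquad
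|(R_0)_{\alpha\alpha'}|\le(2n)^{-|\pi|}.
\]
Let $D=\diag(\theta^{|\alpha|/2})$. Bounding row and column sums, we find that the operator norms of $D^{-1}RD^{-1}$, $DR_0D^{-1}$ and $R_0$ are all at most
\[
\eta:=\sum_{\pi\ne\mathrm{id}}\Big(\frac{800}n\Big)^{|\pi|}
=\prod_{i=1}^{k-1}\Big(1+\frac{800i}n\Big)-1\le e^{400c_0^2}-1 .
\]

Send $v\in\mathcal E$ to the function $S\mapsto\langle S^{\otimes k},v\rangle$ on $\G_n$. This map is equivariant, and it is onto $\cP_k$ because $\tr S=n$. Hence $\mathcal E$ contains a copy $V$ of $V_\kappa$. Let $v\in V$ correspond to the unit vector $\sqrt{d_\kappa}\,\omega_\kappa(\cdot,P)$. It is fixed by the stabilizer of $P$, so $v=\sum b_\alpha w_\alpha(P)$ for some vector $b$. If $Q=UPU^*$, then
\[
\omega_\kappa(P,Q)=\langle v,U\cdot v\rangle=b^*\Gamma(P,Q)b .
\]

For $|\alpha|<k$, the equivariant map $v'\mapsto\langle w_\alpha(\cdot),v'\rangle$ sends $V$ into $\cP_{k-1}$. That space contains no copy of $V_\kappa$, so the map is zero. In particular $b_\alpha=-(R_0b)_\alpha$ for $|\alpha|<k$. Write $b=b'+b''$, with $b'$ supported on $|\alpha|=k$ and $b''$ on $|\alpha|<k$. In Euclidean norm,
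\[
\|b''\|\le\eta\|b\|,\qquad\|Db''\|\le\eta\|Db\| .
\]
Since $b^*(I+R_0)b=1$, we get $\|b'\|^2=1+O(\eta)$. The identity $\|Db\|^2=\theta^k\|b'\|^2+\|Db''\|^2$ then gives $\|Db\|^2=(1+O(\eta))\theta^k$. Finally,
\[
\big|\omega_\kappa(P,Q)-\tau^k\|b'\|^2\big|\le\|Db''\|^2+\eta\|Db\|^2=O(\eta)\theta^k .
\]
The lemma follows if $c_0$ is small enough.
\end{proof}

\begin{lemma}\label{norm}
Let $1\le k\le c_0\sqrt n$ and $1/8\le x\le1/2$. The following hold with absolute constants.
\begin{itemize}
\item[(a)] If $\omega$ is a convex combination of the $\omega_\kappa$ with $|\kappa|=k$, and $r\ge n^{3/2}/16$, then $\|\omega\|_r\ge cx^ke^{-2n^2x^2/r}$.
\item[(b)] If $|\kappa|=k$ and $r$ is the least even integer with $rk\ge4n^2x^2$, then $\|\omega_\kappa\|_r\le Cx^ke^{-2n^2x^2/r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P,Q$ be independent and uniform. The squared cosines $c_i$ of the principal angles between their ranges have density proportional to $\prod_{i<j}(c_i-c_j)^2$ on $[0,1]^n$; see \cite{Co}. Put $u_i=2c_i-1$. Then $\tau=n^{-1}\sum u_i$, and $u$ has density $e^{J(u)}/Z$ on $[-1,1]^n$, where
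\[
J(u)=\sum_{i\ne j}\log(2|u_i-u_j|).
\]
We begin with two standard Coulomb gas estimates.

We have $2|\cos\phi-\cos\psi|=|1-e^{i(\phi+\psi)}|\,|1-e^{i(\phi-\psi)}|$, and $\rho|1-e^{i\phi}|^2\le|1-\rho e^{i\phi}|^2$ for $0<\rho\le1$. Hence
\begin{equation}\label{log}
\log(2|\cos\phi-\cos\psi|)\le-\log\rho-2\sum_{p\ge1}\frac{\rho^p}p\cos p\phi\cos p\psi,
\end{equation}
with equality in $L^2$ for $\rho=1$. Take $\rho=1-1/n$ and sum over $i\ne j$. Adding the diagonal terms costs at most $2n\log n$ and turns each sum over $i,j$ into a square. Keeping only $p=1$, we obtain
\begin{equation}\label{up}
J(u)\le-2n^2\tau^2+Cn\log n .
\end{equation}

For $0\le y\le1/2$, let $q(u)=(1+2yu)/(\pi\sqrt{1-u^2})$. This probability density on $[-1,1]$ has mean $y$, and $\int q\log q\le C$. By \eqref{log} with $\rho=1$,
\[
\iint\log(2|u-v|)q(u)q(v)\,du\,dv=-2y^2 .
\]
Cut $[-1,1]$ into intervals $I_1,\dots,I_n$ of $q$-mass $1/n$. On their product $B$ we have $|\tau-y|\le2/n$. Let the $U_i$ be independent, with densities $nq$ on $I_i$. By Jensen's inequality,
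\begin{equation}\label{low}
\log\int_Be^{J}\ge\E J(U)-\sum_i\E\log(nq(U_i))\ge-2n^2y^2-Cn\log n .
\end{equation}
Here we used that each of the $n$ diagonal terms missing from $J$ is at most $\log4$. From \eqref{up}, and \eqref{low} with $y=0$, we get $|\log Z|\le Cn\log n$.

To prove (a), note that $n\ge100$. On the event $\tau\ge x-2/n$ we therefore have $\theta=\tau$, and Lemma \ref{sph} gives $\omega\ge\frac12(x-2/n)^k\ge cx^k$. By \eqref{low}, this event has probability at least $e^{-2n^2x^2-Cn\log n}$. Since $n\log n\le Cr$, (a) follows.

To prove (b), put $p=4n^2x^2$, so that $p\le rk\le p+2k$. The function $w^pe^{-2n^2w^2}$ on $w\ge0$ is largest at $w=x$, where it equals $(xe^{-1/2})^p\ge20^{-p}$. By \eqref{up},
\[
\E\theta^{rk}\le20^{-p}+\E|\tau|^p\le x^pe^{-2n^2x^2+Cn\log n}\le8^{2k}x^{rk}e^{-2n^2x^2+Cn\log n}.
\]
Now take $r$th roots, and use $|\omega_\kappa|\le\frac32\theta^k$ and $r\ge n^{3/2}/16$.
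\end{proof}

\begin{lemma}\label{chaos}
Fix $a>0$. Let $t=a(\log n)^{2/3}$, let $F_n$ and $\nu_n$ be as in \eqref{F}, and let $v_d$ be the squared norm of the chaos component of $F_n$ of order $d$. Put $\ell_0=\lfloor n^{1/3}/t\rfloor$. For all large $n$,
\[
\sum_{d\ge1}v_d\le\nu_n,\qquad
v_d\le\frac{Cd\,\nu_n^2}{\ell_0^2}\quad(1\le d\le\ell_0),\qquad
\sum_{d>n^{2/5}}v_d\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite functions, so that
\[
x\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1},\qquad
-\psi_j''+\tfrac14x^2\psi_j=(j+\tfrac12)\psi_j .
\]
The GUE eigenvalue density is proportional to the square of $\det[\psi_j(\lambda_i)]_{j<n}$. Hence the functions
\[
\Phi_S=\det[\psi_j(\lambda_i)]_{j\in S}\big/\det[\psi_j(\lambda_i)]_{j<n},
\]
indexed by sets $S$ of $n$ nonnegative integers, are orthonormal. Each is a symmetric polynomial of degree $d(S)=\sum_{j\in S}j-\binom n2$, and their leading parts are nonzero multiples of the Schur polynomials. So $\Phi_S$ is orthogonal to all symmetric polynomials of lower degree. By averaging over unitary conjugation, it is orthogonal to all polynomials of lower degree in the matrix entries. Thus it lies in the chaos of order $d(S)$.

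Put $g(x)=\chi_n(n^{1/6}(x-2\sqrt n))$ and $g_{hj}=\int g\psi_h\psi_j$. The product of $F_n$ and $\det[\psi_j(\lambda_i)]_{j<n}$ is the sum over $h<n$ of the determinants in which $\psi_h$ is replaced by $g\psi_h=\sum_jg_{hj}\psi_j$. Therefore
\begin{equation}\label{vd}
\nu_n=\sum_{h<n}g_{hh},\qquad v_d=\sum_{\substack{h<n\le j\\ j-h=d}}g_{hj}^2\quad(d\ge1).
\end{equation}
The first assertion follows, since $\sum_jg_{hj}^2=\int g^2\psi_h^2\le g_{hh}$.

For the second, let $\ell=\lfloor n^{1/3}\rfloor$, fix $x$ in the support of $g$, and put $r_j=\psi_{j+1}(x)/\psi_j(x)-1$. For $j\le n+\ell$ we have $x\ge2\sqrt{j+1}$, so the recurrence gives $r_j\ge0$ by induction. For $n-2\ell\le j\le n+\ell$ it also gives
\[
r_j\le\frac{r_{j-1}}{1+r_{j-1}}+Ctn^{-2/3}.
\]
The map $r\mapsto r/(1+r)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and its $\ell$th iterate is at most $1/\ell$. Hence $0\le r_j\le Ctn^{-1/3}$ for $|j-n|\le\ell$. It follows that $cg_{nn}\le g_{jj}\le Cg_{nn}$ for $|j-n|\le\ell_0$. Since $g_{hj}^2\le g_{hh}g_{jj}$, formula \eqref{vd} yields $\nu_n\ge c\ell_0g_{nn}$ and $v_d\le Cd\,g_{nn}^2$ for $d\le\ell_0$, as required.

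For the third, put $\Psi_j(y)=n^{-1/12}\psi_j(2\sqrt n+n^{-1/6}y)$. These are orthonormal eigenfunctions of
\[
\mathcal L=-\partial_y^2+V,\qquad V(y)=y+\tfrac14n^{-2/3}y^2,
\]
with eigenvalues $E_j=n^{-1/3}(j+\frac12-n)$. Fix $h<n$, so that $E_h<0$. For a smooth real $\zeta$ with compact support in $(0,\infty)$, integration by parts gives
\[
\int\big((\zeta\Psi_h)'\big)^2+\int(V+|E_h|)\zeta^2\Psi_h^2=\int\zeta'^2\Psi_h^2 .
\]
Apply this to nested cutoff functions that equal $1$ on $I=[t,2t+1]$ and vanish outside $[t-1,2t+2]$. Each application gains a factor $C|E_h|^{-1/2}$ in the local $L^2$ norm, and a last one controls the derivative. As $\|\Psi_h\|_2=1$, we get for every integer $p\ge1$
\[
\|\Psi_h\|_{L^2(I)}+\|\Psi_h'\|_{L^2(I)}\le C_p(1+|E_h|)^{-p}.
\]
For smooth $A$ and $B$, the eigenvalue equation gives
\begin{align*}
(\mathcal L-E_h)(A\Psi_h+B\Psi_h')={}&-\big(A''+2B'(V-E_h)+BV'\big)\Psi_h\\
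&-(2A'+B'')\Psi_h' .
\end{align*}
By induction, $(\mathcal L-E_h)^p(\chi_n\Psi_h)=A_p\Psi_h+B_p\Psi_h'$, where $A_p$ and $B_p$ are supported in $I$ and bounded by $C_p(t+|E_h|)^p$. The $L^2$ norm of this function is thus at most $C_pt^p$. Parseval's identity now gives
\[
\sum_j\big(n^{-1/3}(j-h)\big)^{2p}g_{hj}^2\le C_pt^{2p}.
\]
Summing over $h<n$, we find $\sum_{d>n^{2/5}}v_d\le C_pt^{2p}n^{1-2p/15}$. It suffices to take $p=30$.
\end{proof}

The last lemma is not new. It is contained in the proof of \cite[Lemma 2.3]{BC}, and we give that argument for the GUE in the form that we use.

\begin{lemma}\label{minor}
Let $\Lambda_j$ be the largest eigenvalue of the $j\times j$ corner of an infinite GUE array, and let $\zeta_j=j^{1/6}(\Lambda_j-2\sqrt j)$. Fix $0<\ep<1/3$ and $D>0$. For all large $n$ and all $n\le M\le n+n^{2/3-\ep}$,
\[
\P(\zeta_n>\zeta_M+1)\le n^{-D}.
\]
\end{lemma}

\begin{proof}
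Put $\eta=\ep/4$. The random inequalities below hold for all the indices $j$ involved, outside an event whose probability decays faster than any power of $n$. Let $\lambda^{(j)}_1\ge\dots\ge\lambda^{(j)}_j$ be the eigenvalues of the $j\times j$ corner. Define $\gamma_{ji}\in[-2,2]$ by $\int_{\gamma_{ji}}^2\varrho=i/j$, where $\varrho$ is the semicircle density. The rigidity theorem \cite[Theorem 2.2]{EYY} gives
\[
\max_i\big|j^{-1/2}\lambda_i^{(j)}-\gamma_{ji}\big|\le j^{-2/3+\eta}.
\]
With $\delta=3j^{-2/3+\eta}$, it follows that $\Lambda_{j+1}\le\sqrt j(2+\delta)$ and
\[
(\Lambda_{j+1}-\lambda_i^{(j)})^{-1}\ge b_i:=j^{-1/2}(2+\delta-\gamma_{ji})^{-1}.
\]
We have $\int\varrho(x)(2+\delta-x)^{-1}dx\ge1-\sqrt\delta$ and $\int\varrho(x)(2+\delta-x)^{-2}dx\le C\delta^{-1/2}$. Comparing sums with integrals gives
\[
\sum_{i\ge2}b_i\ge\sqrt j\Big(1-\sqrt\delta-\frac2{j\delta}\Big),\qquad\sum_ib_i^2\le Cj^{1/3}.
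\]

By the Schur complement formula,
\[
\Lambda_{j+1}-w_j=\sum_{i=1}^j\frac{X_{ji}}{\Lambda_{j+1}-\lambda_i^{(j)}} .
\]
Here $w_j$ is the new diagonal entry, and the $X_{ji}$ are the squared moduli of the coordinates of the new column in an eigenbasis of the corner. They are independent standard exponential variables, independent of the corner. Since $\E e^{-s(X_{ji}-1)}\le e^{s^2/2}$ for $s\ge0$, we have $\sum_{i\ge2}b_i(X_{ji}-1)\ge-j^{1/6+\eta}$. Also $|w_j|\le j^\eta$. Hence
\[
\frac{X_{j1}}{\Lambda_{j+1}-\Lambda_j}\le\sqrt n\,(1+Cn^{-1/3+\eta}),\qquad n\le j<M .
\]
Put $\Delta=M-n$. The $X_{j1}$ are independent, so their sum is at least $\Delta-n^\eta\sqrt\Delta$. Therefore
\[
\Lambda_M-\Lambda_n\ge\Delta n^{-1/2}-Cn^{-1/6-\eta}\ge2\sqrt M-2\sqrt n-Cn^{-1/6-\eta}.
\]
This says that $\zeta_n\le(n/M)^{1/6}\zeta_M+Cn^{-\eta}$. Rigidity gives $|\zeta_M|\le Cn^\eta$, so the right side is $\zeta_M+o(1)$.
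\end{proof}

\section{Applications}

The expansion \eqref{svd} also shows, without rates, that the obstruction is not special to the largest eigenvalue. The mechanism in this section is a familiar one. Large minimal dimension of representations makes invariant kernels quasirandom, as in Gowers \cite{Go}, and quasirandom kernels can converge weakly without converging in $L^1$; compare \cite[Section 10]{Ja}.

\begin{example}\label{ex1}
Let $T_n$ be uniform on $\G_n$. Let $Y_n$ be either a GUE matrix of order $2n$, or the sample covariance matrix $q_n^{-1}X_nX_n^*$, where $X_n$ is a $2n\times q_n$ matrix of independent standard complex Gaussian entries. Let $\varphi_n$ be any measurable function of the eigenvalues of $T_nY_nT_n$, with values in a fixed separable metric space. If $(T_n)$ is independent of $(Y_n)$ and $\varphi_n$ converges in probability, then the limit is a.s.\ constant. Thus no nondegenerate spectral limit theorem for these models has a strong representation by a product coupling.
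\end{example}

\begin{proof}
Call the limit $\varphi$, and let $h$ be real, bounded and continuous. Then $f^{(n)}=h(\varphi_n)$ is an invariant statistic, and it tends to $h(\varphi)$ in $L^2$. Its component of degree zero is $f_0^{(n)}=\E[f^{(n)}\mid Y_n]$.

For $|\kappa|\ge1$, the space $V_\kappa$ is a nontrivial representation of $SU(2n)$, so $d_\kappa\ge2n$. Let $A$ be a bounded function of the sequence $(T_j)$, and let $B$ be a bounded function of the sequence $(Y_j)$. By \eqref{svd}, independence and Bessel's inequality,
\[
\big|\E(f^{(n)}-f_0^{(n)})AB\big|\le(2n)^{-1/2}\|h\|_\infty\|A\|_2\|B\|_2\to0 .
\]
Such products span a dense subspace of the square integrable functions of the two sequences. Hence
\begin{equation}\label{weak}
f_0^{(n)}\to h(\varphi)\quad\text{weakly in }L^2 .
\end{equation}

The compressions of $Y_n$ to orthogonal subspaces are independent. So $f^{(n)}(T_n,Y_n)$ and $f^{(n)}(I-T_n,Y_n)$ are independent and identically distributed. Their average has conditional expectation $f_0^{(n)}$ given $Y_n$, which gives $\var f_0^{(n)}\le\frac12\var f^{(n)}$. By \eqref{weak}, $\var h(\varphi)\le\frac12\var h(\varphi)$. Thus $h(\varphi)$ is a.s.\ constant for every $h$, and so is $\varphi$.
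\end{proof}

\begin{example}
Take two independent samples, each consisting of $2n$ standard complex Gaussian vectors in $\C^n$. Let $T_n$ and $Y_n$ project onto the row spaces of the two $n\times2n$ data matrices. The uncentered sample canonical correlations are the cosines of the principal angles between these spaces. Every square integrable real function of them is an invariant statistic. Theorem \ref{dec} therefore applies to every coupling that keeps the two sequences of samples independent.

Here the component of degree zero is constant, because $U(2n)$ acts transitively on $\G_n$. The argument for \eqref{weak} is unchanged. Under any such coupling, a statistic of the canonical correlations, with values in a fixed separable metric space, can thus converge in probability only to a constant.
\end{example}

\begin{remark}
The sharp rate is proved here only for the upper fluctuations of the largest eigenvalue in the GUE model with projections of half rank. We have not treated the lower fluctuations, the real case or non-Gaussian Wigner matrices. In the last case the unitary invariance behind \eqref{svd} is lost.
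\end{remark}

\begin{thebibliography}{99}

\bibitem{Ar} S. Arya, A. Auddy, R. A. Clark, S. Lim, F. M\'emoli and D. Packer. The Gromov--Wasserstein distance between spheres. arXiv:2306.10586.

\bibitem{BH} Z. D. Bai and J. Hu. Strong representation of weak convergence. arXiv:1309.6940.

\bibitem{BC} Z. Bao, G. Cipolloni, L. Erd\H{o}s, J. Henheik and O. Kolupaiev. Law of fractional logarithm for random matrices. arXiv:2503.18922 (version of March 2025).

\bibitem{BPS} M. Beiglb\"ock, S. Pfl\"ugl and S. Schrott. A probabilistic view on the adapted Wasserstein distance. arXiv:2406.19810.

\bibitem{Co} B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields}, 133:315--344, 2005.

\bibitem{Du} R. M. Dudley. Distances of probability measures and random variables. \emph{Ann. Math. Statist.}, 39:1563--1572, 1968.

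\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229:1435--1515, 2012.

\bibitem{Go} W. T. Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.}, 17:363--387, 2008.

\bibitem{HL} G. H. Hardy and J. E. Littlewood. Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. \emph{Quart. J. Math.}, 6:304--315, 1935.

\bibitem{Ha} A. W. Harrow. Approximate orthogonality of permutation operators, with application to quantum information. \emph{Lett. Math. Phys.}, 114, 2024.

\bibitem{He} S. Helgason. \emph{Groups and Geometric Analysis}. Academic Press, 1984.

\bibitem{Ja} S. Janson. \emph{Graphons, cut norm and distance, couplings and rearrangements}. NYJM Monographs 4, 2013.

\bibitem{OO} A. Okounkov and G. Olshanski. Limits of $BC$-type orthogonal polynomials as the number of variables goes to infinity. \emph{Contemp. Math.}, 417:281--318, 2006.

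\bibitem{PZ} E. Paquette and O. Zeitouni. Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. \emph{Ann. Probab.}, 45:4112--4166, 2017. arXiv:1505.05627.

\bibitem{PR} L. Pratelli and P. Rigo. A strong version of the Skorohod representation theorem. \emph{J. Theoret. Probab.}, 36:372--389, 2023.

\bibitem{Sk} A. V. Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab. Appl.}, 1:261--290, 1956.

\bibitem{TW} C. A. Tracy and H. Widom. Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.}, 159:151--174, 1994.

\end{thebibliography}

\end{document}
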